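# Alexandrov Scores Determine Light-Tailed Laws on Tree Space and Bounded Laws on Polyhedral Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fréchet oblique forests split a metric predictor space by thresholding Alexandrov inner products at an anchor. We ask what these scores can learn on singular spaces, such as the space of phylogenetic trees, where they have no Hilbert representation. We prove a Cramér–Wold theorem: the laws of the scores at the apex determine every bounded law on a polyhedral cone, in any dimension and with no curvature condition. On tree space, boundedness can be relaxed to Carleman's moment condition. For compactly supported predictors in a polyhedral space, sums of ridge functions therefore approximate exactly the square-integrable functions of the logarithm at the anchor. On tree space, the star tree is the only anchor at which this gives all square-integrable functions for every such law. A score built from comparison angles does so at every anchor. For compact Hilbert-embeddable responses with unique conditional Fréchet means, we identify the limit of suitably tuned forests with random candidate directions under either score.

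## 1 Introduction

Phylogenetic trees, unlabelled networks and similar objects lie in spaces assembled from flat pieces. Where the pieces meet, geodesics may branch and the tangent cone need not be a vector space. Given a predictor $X\in\mathcal M_X$ of this kind and a response $Y\in\mathcal M_Y$, we wish to estimate

$$
f^\star(x)\in\operatorname*{argmin}_{\omega\in\mathcal M_Y}\mathbb E\{d_Y^2(Y,\omega)\mid X=x\}.
$$

Capitaine et al. (2024) grow forests on metric predictors from Voronoi splits. Chen, Qiu and Yu (2026) instead threshold the Alexandrov inner product at an anchor, a score used earlier by Lin and Lin (2025). Their consistency theorem rests on the density of sums of ridge functions of this score. Their Lemma A1 gives density when $X$ has compact support and the score is a Hilbert inner product in suitable coordinates. The forest is defined much more generally, and we ask what it can learn without such coordinates. In the tree space of Billera, Holmes and Vogtmann (2001), with the star tree as anchor, three mutually incompatible unit edges have score $1$ with themselves and $-1$ with one another. This Gram matrix has a negative eigenvalue, so no Hilbert coordinates exist.

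Ridge approximation also underlies the Euclidean theory of oblique trees (Cattaneo, Chandak and Klusowski, 2024; Zhan, Liu and Xia, 2026). By the duality argument of Cybenko (1989), it amounts to the theorem of Cramér and Wold (1936) that projections determine a measure. Cuesta-Albertos, Fraiman and Ransford (2007) sharpen that theorem in Hilbert space under Carleman's condition. Less is known without linear structure. Bertrand and Kloeckner (2016) invert a Radon transform on simplicial trees. Bonet, Drumetz and Courty (2024) leave injectivity open for Busemann projections on general Hadamard manifolds. Bhattacharjee, Raha and Bandyopadhyay (2026) compare laws through Alexandrov angles, under a condition that the chosen regions be determining. We know of no Cramér–Wold theorem for tree spaces of dimension greater than one.

This paper makes three contributions. First, we prove such a theorem for bounded laws on all polyhedral cones, and for laws satisfying Carleman's condition on orthant spaces, which include tree space. The proof uses a device of Strichartz (1982), who obtained a local Euclidean support theorem by differentiating in the slope of a hyperplane. Here the device reduces the problem to a cone of lower dimension, which permits an induction through the singular strata. Second, under the same tail conditions, we compute the closure of the ridge library at every anchor of a polyhedral space. On tree space, every anchor except the star tree loses information, and replacing the Alexandrov angle by the comparison angle removes this defect. Third, for compact Hilbert-embeddable responses with unique conditional means, we identify the limit of a suitably tuned forest with random candidate directions.

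## 2 Methodology

### 2.1 Polyhedral cones and tree space

Let $(\Sigma,d_\Sigma)$ be a metric space, with infinite distances allowed. The cone $C(\Sigma)$ consists of an apex $0$ and the points $r\theta$, where $r>0$ and $\theta\in\Sigma$. Put $|r\theta|=r$ and

$$
\langle r\theta,r'\theta'\rangle=rr'\cos\min\{d_\Sigma(\theta,\theta'),\pi\},\qquad
d^2(x,y)=|x|^2+|y|^2-2\langle x,y\rangle. \tag{1}
$$

The form $\langle\cdot,\cdot\rangle$ is continuous and positively homogeneous in each argument, but in general it is not additive. We set $C(\varnothing)=\{0\}$.

The cone is *polyhedral* if $\Sigma$ is a finite simplicial complex of spherical simplices with its intrinsic metric. Different components are at infinite distance. Closed bounded subsets of a polyhedral cone are compact.

A *polyhedral space* is a complete separable geodesic space in which every point is the centre of a ball isometric to a ball about the apex of a polyhedral cone. Connected, locally finite Euclidean complexes with finitely many shapes of cells have this property (Bridson and Haefliger, 1999, Theorem I.7.39). So do polyhedral cones and finite products of polyhedral spaces.

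For a graph $\Gamma$ on a finite set $E$, the *orthant space* is

$$
\mathcal O_\Gamma=\bigl\{x\in[0,\infty)^E:\{e:x_e>0\}\text{ is a clique of }\Gamma\bigr\},
$$

with the length metric induced from $\mathbb R^E$ (see Miller, Owen and Provan, 2015). It is a polyhedral cone, and $|x|$ is the Euclidean norm. Tree space $\mathcal T_\ell$, on $\ell\ge4$ labelled leaves, is an orthant space. Its coordinates are the possible interior edges, which are adjacent in $\Gamma$ when they can occur in one tree. Its apex is the star tree, and its geodesics are unique (Billera et al., 2001).

Setting some coordinates to zero does not lengthen any path. This gives the following fact.

**(O)** The orthant space of an induced subgraph is isometrically embedded in $\mathcal O_\Gamma$. If the vertices of the subgraph form two groups, with every vertex of one adjacent to every vertex of the other, this subspace is the metric product of the two corresponding orthant spaces.

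### 2.2 Alexandrov and comparison scores

Let $\mathcal M_X$ be a polyhedral space, fix an anchor $\mu$, and let $C_\mu$ be the cone that models a ball about $\mu$. Select a minimizing geodesic from $\mu$ to each $x$. It begins along a ray of $C_\mu$. Let $\operatorname{Log}_\mu x$ be the point of that ray with norm $d_X(\mu,x)$. We assume that the selection makes $\operatorname{Log}_\mu$ Borel. Near $\mu$, this map is the modelling isometry. The Alexandrov score of Chen et al. (2026) is then

$$
h_\mu(x,\beta)=\langle\operatorname{Log}_\mu x,\operatorname{Log}_\mu\beta\rangle.
$$

Using the angle of the Euclidean comparison triangle instead gives the *comparison score*

$$
\tilde h_\mu(x,\beta)=\tfrac12\{d_X^2(\mu,x)+d_X^2(\mu,\beta)-d_X^2(x,\beta)\}.
$$

Splits on differences of squared distances appear in the similarity forests of Sathe and Aggarwal (2017). The two scores agree in Euclidean space and when the anchor is the apex of a cone.

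For either score $h$, the ridge library $\mathcal G(h)$ consists of the finite sums $\sum_jg_j\{h(\cdot,\beta_j)\}$, where $\beta_j\in\mathcal M_X$ and each $g_j$ has bounded variation.

### 2.3 Oblique trees and forests

We use Algorithm 2 of Chen et al. (2026), with minimum leaf size one and an explicit candidate generator. Each of $B_n$ trees is grown on a uniform subsample of size $N_n$, drawn without replacement from $n$ independent copies of $(X,Y)$.

Consider a node $t$ of depth less than $K_n$ that holds $n_t\ge2$ observations. Draw $q_n$ directions $\beta$ from a law $\Pi$ on $\mathcal M_X$, independently of each other and of everything else. For each direction, consider the splits $h(x,\beta)\le c$ with $c$ midway between consecutive distinct scores. Choose a split that maximizes

$$
\Delta_t=\widehat V_t-p_L\widehat V_{t_L}-p_R\widehat V_{t_R},\qquad
\widehat V_t=\frac1{n_t(n_t-1)}\sum_{i<j\text{ in }t}d_Y^2(Y_i,Y_j).
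$$

Here $p_L$ and $p_R$ are the fractions sent to the two children, and $\widehat V$ is zero on a singleton. The node is terminal if no split has gain above $\delta_n\ge0$.

At a point $x$, each tree gives equal weights, summing to one, to its observations in the leaf of $x$. Let $\bar\alpha_i(x)$ be the average of these weights over the trees. The prediction $\widehat f_n(x)$ minimizes $\sum_i\bar\alpha_i(x)d_Y^2(Y_i,\omega)$ over $\omega\in\mathcal M_Y$. All ties are broken measurably.

## 3 Theoretical properties

### 3.1 Determination of laws by scores

A real function $v$ satisfies *Carleman's condition* under a finite positive measure $\tau$ if all its moments are finite and

$$
\sum_{j\ge1}\Bigl(\int v^{2j}\,d\tau\Bigr)^{-1/(2j)}=\infty.
$$

It suffices that $e^{s|v|}$ be integrable for some $s>0$.

**Theorem 1 (Cramér–Wold theorem).** *Let $X$ be a random element of a polyhedral cone $C(\Sigma)$. Suppose that either*

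*(i) $X$ is bounded, or*

*(ii) the cone is an orthant space and $|X|$ satisfies Carleman's condition.*

*If $X'$ is any random element of the cone such that*

$$
\Pr(\langle X',\theta\rangle>c)=\Pr(\langle X,\theta\rangle>c),\qquad\theta\in\Sigma,\ c>0,
$$

*then $X'$ and $X$ have the same law. If $\langle X_n,\theta\rangle$ converges in distribution to $\langle X,\theta\rangle$ for every $\theta\in\Sigma$, then $X_n$ converges in distribution to $X$.*

No tail condition is imposed on $X'$ or $X_n$. By (1), the set $\{\langle x,\theta\rangle>c\}$ equals $\{d(x,2c\theta)<d(x,0)\}$. Two-point Voronoi cells therefore determine these laws as well. On tree space, $-\langle\cdot,\theta\rangle$ is the Busemann function of a ray, so the same holds for Busemann projections.

Example 2 shows that the theorem fails on some non-polyhedral cones. We do not know whether the tail conditions can be removed.

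### 3.2 Closure of the ridge library

**Assumption A1 (Predictor law).** The space $\mathcal M_X$ is polyhedral, and either (i) $P_X$ has compact support, or (ii) $\mathcal M_X$ is an orthant space and $|X|$ satisfies Carleman's condition.

**Theorem 2 (Ridge approximation).** *Suppose Assumption A1 holds, and let $\mu$ be any anchor.*

*(a) The closure of $\mathcal G(h_\mu)$ in $L^2(P_X)$ is the space of square-integrable functions of $\operatorname{Log}_\mu X$. It equals $L^2(P_X)$ if and only if $\operatorname{Log}_\mu$ is injective on a Borel set of full probability.*

*(b) The library $\mathcal G(\tilde h_\mu)$ is dense in $L^2(P_X)$.*

**Corollary 1 (Anchors in tree space).** *On $\mathcal T_\ell$, the library $\mathcal G(h_\mu)$ is dense in $L^2(P_X)$ for every compactly supported $P_X$ if and only if $\mu$ is the star tree.*

At the star tree the logarithm is the identity, so part (a) gives density. Example 1 gives the converse. Thus the only anchor that always works is the most singular point of the space. A Fréchet mean, which Chen et al. (2026) use as anchor in some experiments, need not be that point.

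### 3.3 Limit of the forest

Put $Z=\operatorname{Log}_\mu X$ when the forest uses $h_\mu$, and $Z=X$ when it uses $\tilde h_\mu$.

**Assumption A2 (Response).** The space $\mathcal M_Y$ is isometric to a compact subset of a Hilbert space. Almost surely, $\mathbb E\{d_Y^2(Y,\omega)\mid Z\}$ has a unique minimizer over $\omega\in\mathcal M_Y$, denoted by $f^\circ(X)$.

**Assumption A3 (Tuning).** The law $\Pi$ is fixed and has full support. Moreover,

$$
K_n\to\infty,\qquad q_n\to\infty,\qquad\delta_n\to0,\qquad 2^{K_n}\log(2q_nN_n)/N_n\to0.
$$

**Theorem 3 (Forest limit).** *Suppose Assumptions A1–A3 hold. For either score, any fixed anchor and any sequence $B_n\ge1$,*

$$
\mathbb E\int d_Y^2\{\widehat f_n(x),f^\circ(x)\}\,dP_X(x)\longrightarrow0.
$$

We have $f^\circ=f^\star$ for the comparison score at every anchor, and for the Alexandrov score at the apex of a cone. Unlike Theorem 1 of Chen et al. (2026), this result assumes neither split compatibility nor an entropy bound. It does require a Hilbert-embeddable response and the stated candidate generator, and it gives no rate.

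## 4 Examples

**Example 1 (An anchor with an interior edge).** Barden, Le and Owen (2018) study the logarithm on tree space, which is in general not injective. We show what this costs a forest.

Let $\mu\in\mathcal T_\ell$ have $\mu_e>0$. Extend its edges to the edge set $F\cup\{e\}$ of a binary tree, where $e\notin F$. Exactly three edges $e,e',e''$ complete $F$ to a binary tree, and they are mutually incompatible. By (O), the trees with edges in $F\cup\{e,e',e''\}$ form an isometrically embedded product of $[0,\infty)^F$ and a tripod.

Take $x'=(y,se')$ and $x''=(y,se'')$ in this product, with $s>0$. The geodesics from $\mu$ to these points have equal length. They coincide until the coordinate of $e$ reaches zero. Hence $\operatorname{Log}_\mu x'=\operatorname{Log}_\mu x''$, and no Alexandrov split separates the two points.

Let $X$ be uniform on the union of the unit cubes with edge sets $F\cup\{e'\}$ and $F\cup\{e''\}$. Put $Y=X_{e'}-X_{e''}\in[-1,1]$. This noiseless response is orthogonal to $\mathcal G(h_\mu)$, which proves the remaining half of Corollary 1. Every forest built from $h_\mu$ predicts the same value at $x'$ and $x''$. Its risk is therefore at least $\mathbb EY^2=1/3$, for all sample sizes and tuning parameters. Under Assumption A3, the risk tends to zero with $\tilde h_\mu$, or with the star tree as anchor.

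**Example 2 (A non-polyhedral cone).** Davies (1971) constructed a compact metric space $\Sigma$ carrying distinct Borel probability measures $P_1$ and $P_2$ that agree on all closed balls. Rescale $\Sigma$ to have diameter at most $\pi/2$, and place both measures on the unit sphere of $C(\Sigma)$.

Each set $\{\langle\cdot,\theta\rangle\ge c\}$ meets this sphere in a closed ball or not at all. Every score thus has the same law under $P_1$ and $P_2$. For $P_X=(P_1+P_2)/2$, the nonzero function $d(P_1-P_2)/dP_X$ is orthogonal to the ridge library. Yet the scores separate the points of the compact support.

This cone is not geodesic. Attaching a segment of length $d(x,y)$ between each pair of points on different rays makes it geodesic, though nonseparable, and adds no direction at the apex. Separation of points therefore does not imply ridge density on general geodesic spaces.

## Appendix 1

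### Slicing and the proof of Theorem 1

Call a finite signed Borel measure $\sigma$ on $C(\Sigma)$ *null* if its total mass is zero and $\sigma\{\langle\cdot,\theta\rangle>c\}=0$ for all $\theta\in\Sigma$ and $c>0$. By homogeneity, its image under $\langle\cdot,z\rangle$ then vanishes on $(0,\infty)$ for every $z$ in the cone.

We use Carleman's theorem: a finite positive measure on $\mathbb R$ that satisfies Carleman's condition is determined by its moments. The first lemma is a version of Strichartz's differentiation argument.

**Lemma A1 (Slicing).** *Let $\tau$ be a finite signed measure, let $u$ and $v$ be real measurable functions, and let $a\in\mathbb R$. Suppose that $v$ satisfies Carleman's condition under $|\tau|$. Suppose also that, for every $\psi\in C_c^\infty(a,\infty)$ and every $j\ge1$,*

$$
F_\psi(\lambda)=\int\psi(u+\lambda v)\,d\tau=O(\lambda^j),\qquad\lambda\downarrow0.
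$$

*Then $\tau(u\in A,\ v\in B)=0$ for all Borel sets $A\subseteq(a,\infty)$ and $B\subseteq\mathbb R$.*

*Proof.* By dominated convergence, $F_\psi$ is smooth. The hypothesis gives

$$
0=F_\psi^{(j)}(0)=\int\psi^{(j)}(u)\,v^j\,d\tau,\qquad j\ge0.
$$

Define a finite signed measure on $(a,\infty)$ by $\tau_j(A)=\int_{\{u\in A\}}v^j\,d\tau$. Its $j$th distributional derivative is zero, so it has a polynomial density. It has finite total variation on an unbounded interval, so $\tau_j=0$.

For fixed $A$, all moments of the measure $B\mapsto\tau(u\in A,\ v\in B)$ therefore vanish. Its positive and negative parts have the same moments and satisfy Carleman's condition. Hence they are equal. ∎

**Lemma A2 (Localization).** *Let $W$ be a polyhedral cone on which every compactly supported null measure is zero. Let $\sigma$ be a finite signed Borel measure on a compact metric space $S$, and let $u:S\to\mathbb R$ be continuous. Let $U$ be an open subset of $S$ that contains $\{u\ge a\}$. Let $w:U\to W$ be bounded and continuous, with $(u,w)$ injective on $U$.*

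*Suppose that for each $z\in W$ there are Borel functions $f_\lambda$ on $S$, defined for small $\lambda>0$, such that*

1. *$f_\lambda\to u$ uniformly as $\lambda\downarrow0$;*
2. *$f_\lambda=u+\lambda\langle w,z\rangle$ on $U$;*
3. *the image of $\sigma$ under $f_\lambda$ vanishes on $(a,\infty)$.*

*Then the restriction of $\sigma$ to $\{u>a\}$ is zero.*

*Proof.* Fix $z$ and $\psi\in C_c^\infty(a,\infty)$. Outside $U$ we have $u<a$, so condition 1 gives $\psi(f_\lambda)=0$ there for small $\lambda$. Conditions 2 and 3 then give

$$
\int_U\psi(u+\lambda\langle w,z\rangle)\,d\sigma=0
$$

for small $\lambda$. Apply Lemma A1 to $\sigma|_U$ and the bounded function $v=\langle w,z\rangle$, for every $z$. For each Borel set $A\subseteq(a,\infty)$, it shows that

$$
\sigma_A(B)=\sigma\{x\in U:u(x)\in A,\ w(x)\in B\}
$$

is a null measure on $W$. Its support is compact, so $\sigma_A=0$.

The image of $\sigma|_{\{u>a\}}$ under $(u,w)$ thus vanishes on rectangles, and hence is zero. On the compact set $\{u\ge a\}$, the map $(u,w)$ is a homeomorphism onto its image. The claim follows. ∎

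**Proposition A1.** *A compactly supported null measure on a polyhedral cone $C(\Sigma)$ is zero.*

*Proof.* We argue by induction on $\dim\Sigma$. The case $\Sigma=\varnothing$ is trivial. Let $\sigma$ be null, with compact support $S$. If $S\subseteq\{0\}$, then $\sigma=0$ because its total mass is zero. Otherwise let $x_0=R\theta_0$ be a point of $S$ of largest norm, so that $R>0$.

We use the local structure of spherical complexes (Bridson and Haefliger, 1999, Theorem I.7.16). The link $\Lambda$ of $\theta_0$ is a finite spherical complex with $\dim\Lambda<\dim\Sigma$. For some $\eta\in(0,\pi/2)$, the open ball of radius $\eta$ about $\theta_0$ is parametrized by polar coordinates $(\alpha,\xi)\in[0,\eta)\times\Lambda$, with $\alpha=0$ representing $\theta_0$. In these coordinates,

$$
\cos d_\Sigma\{(\alpha,\xi),(\alpha',\xi')\}
=\cos\alpha\cos\alpha'+\sin\alpha\sin\alpha'\cos\min\{d_\Lambda(\xi,\xi'),\pi\}.
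$$

Put $W=C(\Lambda)$ and $u=\langle\cdot,\theta_0\rangle$. Let $V$ be the open sector of points $x=r(\alpha,\xi)$ with $r>0$ and $\alpha<\eta$. On $V$ we have $u(x)=r\cos\alpha$, and we set $w(x)=(r\sin\alpha)\xi\in W$. The last display becomes

$$
\langle x,x'\rangle=u(x)u(x')+\langle w(x),w(x')\rangle,\qquad x,x'\in V. \tag{A1}
$$

In particular, $(u,w)$ is an isometry from $V$ onto $\{(s,z)\in\mathbb R\times W:|z|<s\tan\eta\}$.

Choose $a\in(R\cos\eta,R)$ and put $U=S\cap V$. By maximality of $R$, we have $u\le R\cos\eta<a$ on $S\setminus U$.

For $z\in W$ and small $\lambda$, let $\beta_\lambda\in V$ have coordinates $(1,\lambda z)$, and put $f_\lambda=\langle\cdot,\beta_\lambda\rangle$. Condition 1 of Lemma A2 holds because $\beta_\lambda\to\theta_0$ and $S$ is compact. Condition 2 is (A1). Condition 3 holds because $\sigma$ is null and $a>0$. The induction hypothesis applies to $W$.

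Lemma A2 shows that $\sigma$ vanishes on $\{u>a\}$. This is a neighbourhood of $x_0$, which contradicts $x_0\in S$. ∎

**Proposition A2.** *Let $\sigma$ be a null measure on $\mathcal O_\Gamma$. If $|x|$ satisfies Carleman's condition under $|\sigma|$, then $\sigma=0$.*

*Proof.* We argue by induction on the number of vertices, starting from the trivial case $E=\varnothing$. Fix $e\in E$. Let $W$ be the orthant space of the subgraph induced by the neighbours of $e$. Let $w(x)\in W$ be the corresponding coordinates of $x$.

By (O), $[0,\infty)\times W$ is isometrically embedded in $\mathcal O_\Gamma$. It contains every $x$ with $x_e>0$. For $z\in W$, let $\beta_\lambda=(1,\lambda z)$ in this product. By (1),

$$
\langle x,\beta_\lambda\rangle=x_e+\lambda\langle w(x),z\rangle\qquad\text{if }x_e>0.
$$

The length metric dominates the Euclidean metric. So (1) also gives $\langle x,y\rangle\le\sum_{e'\in E}x_{e'}y_{e'}$ for all $x$ and $y$. In particular,

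$$
\langle x,\beta_\lambda\rangle\le\lambda|x||z|\qquad\text{if }x_e=0.
$$

Let $\psi\in C_c^\infty(0,\infty)$ vanish below $\epsilon>0$. Since $\sigma$ is null, $\int\psi(\langle x,\beta_\lambda\rangle)\,d\sigma=0$. The two displays and Markov's inequality give, for every $j$,

$$
\Bigl|\int_{\{x_e>0\}}\psi\{x_e+\lambda\langle w(x),z\rangle\}\,d\sigma\Bigr|
\le\|\psi\|_\infty\,|\sigma|\{\lambda|x||z|\ge\epsilon\}=O(\lambda^j).
$$

Since $|\langle w(x),z\rangle|\le|x||z|$, Lemma A1 applies with $a=0$. For each Borel set $A\subseteq(0,\infty)$, the measure $B\mapsto\sigma(x_e\in A,\ w(x)\in B)$ is therefore null on $W$. It inherits Carleman's condition because $|w(x)|\le|x|$, so it is zero by induction.

Hence $\sigma$ vanishes on $\{x_e>0\}=(0,\infty)\times W$. As $e$ was arbitrary, $\sigma$ is concentrated at the apex. Its total mass is zero, so $\sigma=0$. ∎

*Proof of Theorem 1.* We may assume $\Sigma\ne\varnothing$. Let $\theta_1,\ldots,\theta_J$ be a $\pi/3$-net of $\Sigma$. Then

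$$
|x|\le2\max_j\langle x,\theta_j\rangle. \tag{A2}
$$

The hypothesis on $X'$ gives $\Pr(|X'|>c)\le J\Pr(|X|>c/2)$ for all $c>0$. In case (i), $X'$ is therefore bounded. In case (ii), $\mathbb E|X'|^k\le J2^k\,\mathbb E|X|^k$, so $|x|$ satisfies Carleman's condition under $P_X+P_{X'}$. The measure $P_X-P_{X'}$ is null, and it is zero by Proposition A1 or A2.

For the second assertion, (A2) shows that $(X_n)$ is tight. Every subsequential limit has the same score distributions as $X$, and hence the same law. ∎

## Appendix 2

### Proof of Theorem 2

Let $h$ be either score, with $Z$ as in Section 3.3.

**Lemma A3.** *Suppose Assumption A1 holds, and let $\Pi$ have full support. Let $\phi\in L^2(P_X)$ satisfy*

$$
\mathbb E[\phi(X)\mathbf 1\{h(X,\beta)>c\}]=0
$$

*for almost every $(\beta,c)$ under the product of $\Pi$ and Lebesgue measure. Then $\mathbb E\{\phi(X)\mid Z\}=0$.*

*Proof.* Put $\sigma=\phi\,P_X$. By right continuity in $c$, the image of $\sigma$ under $h(\cdot,\beta)$ is zero for $\Pi$-almost every $\beta$, and hence for a dense set of $\beta$.

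If the images of $\sigma$ under a sequence of real functions are zero, so is its image under their pointwise limit. This follows from dominated convergence of Fourier transforms. Thus the image under $\tilde h_\mu(\cdot,\beta)$ is zero for all $\beta$ when $h=\tilde h_\mu$. When $h=h_\mu$, the image is zero for all $\beta$ near $\mu$, where $\operatorname{Log}_\mu$ is continuous.

In case (ii) of Assumption A1, for any $b\ge0$, the inequalities of Cauchy–Schwarz and Minkowski give

$$
\Bigl\{\int(|x|+b)^{2j}\,d|\sigma|\Bigr\}^{1/(2j)}
\le\|\phi\|_{L^2}^{1/(2j)}\bigl\{(\mathbb E|X|^{4j})^{1/(4j)}+b\bigr\}.
$$

The norms $(\mathbb E|X|^k)^{1/k}$ are nondecreasing in $k$. It follows that $|x|+b$ satisfies Carleman's condition under $|\sigma|$.

*Alexandrov score.* The logarithms of points near $\mu$ cover all directions of $C_\mu$. The image of $\sigma$ under $\operatorname{Log}_\mu$ is therefore null. In case (i) it has compact support, and Proposition A1 shows that it is zero.

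In case (ii), let $F=\{e:\mu_e>0\}$, and let $\Gamma'$ be induced by the common neighbours of $F$. By (O), $C_\mu=\mathbb R^F\times\mathcal O_{\Gamma'}$. This is an orthant space, since $\mathbb R$ is the orthant space of two non-adjacent vertices. Also $|\operatorname{Log}_\mu x|\le|x|+|\mu|$, so Proposition A2 applies. In both cases the image is zero, which is the assertion.

*Comparison score, case (i).* Suppose that $\sigma\ne0$, and let $S$ be its support. Let $x_0\in S$ maximize $d_X(\mu,\cdot)$ over $S$, with maximum $R$. Let $w$ be an isometry from an open ball of radius $\epsilon$ about $x_0$ onto the corresponding ball about the apex of a polyhedral cone $W$. Let $U$ be the part of $S$ in this ball, and put

$$
u(x)=\tfrac12\{d_X^2(\mu,x)-d_X^2(x,x_0)\}.
$$

Then $u(x_0)=R^2/2$, while $u\le(R^2-\epsilon^2)/2$ on $S\setminus U$. Choose $a$ strictly between these two values. For $z\in W$ and small $\lambda$, put $\beta_\lambda=w^{-1}(\lambda z)$ and

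$$
f_\lambda(x)=\tfrac12\{d_X^2(\mu,x)-d_X^2(x,\beta_\lambda)+\lambda^2|z|^2\}.
$$

These functions converge uniformly to $u$ on $S$. By (1), they equal $u+\lambda\langle w,z\rangle$ on $U$. Each differs from $\tilde h_\mu(\cdot,\beta_\lambda)$ by a constant, so the image of $\sigma$ under it is zero. By Proposition A1 and Lemma A2, $\sigma$ vanishes near $x_0$, a contradiction. Hence $\phi=0$.

*Comparison score, case (ii).* By (1), $\tilde h_\mu(x,\beta)$ differs from $\langle x,\beta\rangle-\langle x,\mu\rangle$ by a term that does not depend on $x$. Take $\beta=\theta/\lambda$ with $|\theta|=1$. The image of $\sigma$ under $\langle x,\theta\rangle-\lambda\langle x,\mu\rangle$ is then zero. Letting $\lambda\downarrow0$ shows that $\sigma$ is null, and Proposition A2 gives $\phi=0$. ∎

*Proof of Theorem 2.* Every member of $\mathcal G(h)$ is a bounded Borel function of $Z$. The library contains the indicators in Lemma A3, and a law $\Pi$ of full support exists by separability. So a square-integrable function of $Z$ that is orthogonal to $\mathcal G(h)$ is zero. This identifies both closures.

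If $\operatorname{Log}_\mu$ is injective on a Borel set of full probability, its inverse there is Borel by the Lusin–Souslin theorem. Every square-integrable function of $X$ is then a function of $Z$. Conversely, take a Borel injection of $\mathcal M_X$ into $[0,1]$. If it agrees almost surely with a Borel function of $\operatorname{Log}_\mu$, then $\operatorname{Log}_\mu$ is injective on the set of agreement. ∎

## Appendix 3

### Proof of Theorem 3

Regard $\mathcal M_Y$ as a subset of a separable Hilbert space that contains the origin of that space. Let $D$ be its diameter, and assume $D>0$. Write $m(X)=\mathbb E(Y\mid Z)$. In Steps 1–3 we consider one tree, grown on $N=N_n$ independent observations, and write $\widehat m$ for its leaf averages. The notation $\|\cdot\|_t$ refers to the empirical $L^2$ norm in node $t$, and $\|\cdot\|_N$ to that of the whole subsample.

*Step 1: approximation.* Let $\nu$ be the product of $\Pi$ and the standard normal law. Consider the functions

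$$
g(x)=\int b(\beta,c)\,\mathbf 1\{h(x,\beta)>c\}\,d\nu(\beta,c)
$$

with $b$ bounded and measurable. By Fubini's theorem and Lemma A3, the scalar functions of this form are dense among the square-integrable functions of $Z$. Approximating finitely many coordinates gives the same conclusion for Hilbert-valued functions. Fix $\epsilon>0$, and choose $g$ with $\mathbb E\|g(X)-m(X)\|^2\le\epsilon$ and $\|b\|\le A$, where $A>0$.

*Step 2: training error.* The first inequality of this step follows the greedy analysis of Cattaneo et al. (2024). Write $\Delta_t^{\mathrm{LS}}=p_Lp_R\|\bar Y_{t_L}-\bar Y_{t_R}\|^2$ for the least-squares gain of a split. Let $G_t(\beta)\le D^2$ be its maximum over thresholds in direction $\beta$, with value zero if there is no split. Put

$$
R_t=\|Y-\bar Y_t\|_t^2-\|Y-g\|_t^2\le D^2.
$$

Expanding the second square shows that $R_t$ is at most twice the node average of $\langle Y_i-\bar Y_t,g(X_i)\rangle$. The node average of $(Y_i-\bar Y_t)\mathbf 1\{h(X_i,\beta)>c\}$ has norm $(p_Lp_R\Delta_t^{\mathrm{LS}})^{1/2}\le G_t(\beta)^{1/2}/2$. Therefore

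$$
R_t\le A\int G_t(\beta)^{1/2}\,d\Pi(\beta). \tag{A3}
$$

Call $t$ *deficient* if $R_t>\epsilon$. Put $\gamma=\{\epsilon/(2A)\}^2$ and $p=\epsilon/(2AD)$. By (A3), a deficient node satisfies $\Pi(G_t\ge\gamma)\ge p$.

Fix an integer $k\ge2D^4/(\gamma\epsilon)$, and take $n$ so large that $K_n\ge k$ and $\delta_n<\gamma/2$. The candidates at a node are independent of its contents. So, with probability at least $1-2^ke^{-pq_n}$, every deficient node of depth less than $k$ has a candidate with $G_t\ge\gamma$. We work on this event.

The identity $n_t\widehat V_t=n_t\|Y-\bar Y_t\|_t^2+\widehat V_t$ and the bounds $0\le\widehat V_t\le D^2/2$ give

$$
|\Delta_t-\Delta_t^{\mathrm{LS}}|=|\widehat V_t-\widehat V_{t_L}-\widehat V_{t_R}|/n_t\le D^2/n_t.
$$

Call $t$ *large* if $n_t\ge n_0=4D^2/\gamma$. A large deficient node of depth less than $k$ has a candidate split with $\Delta_t\ge3\gamma/4>\delta_n$. It is therefore split, and the chosen split has $\Delta_t^{\mathrm{LS}}\ge\gamma/2$.

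For $j<k$, truncate the tree at depth $j$. Let $s_j$ be the fraction of observations in its large deficient leaves. These leaves all have depth $j$, since none can have been declared terminal earlier. Passing to depth $j+1$ reduces the training error by at least $s_j\gamma/2$. The total reduction is at most $D^2$, so some $j<k$ has $s_j\le2D^2/(\gamma k)\le\epsilon/D^2$.

Average $R_t$ over the leaves of this truncation. Further splits cannot increase the training error, so

$$
\|Y-\widehat m\|_N^2-\|Y-g\|_N^2\le\epsilon+D^2s_j+D^22^kn_0/N\le2\epsilon+o(1).
$$

The left side is always at most $D^2$, and the probability of our event tends to one. Since $g$ is a function of $Z$, we also have $\mathbb E\|Y-g\|_N^2\le\mathbb E\|Y-m(X)\|^2+\epsilon$. As $\epsilon$ was arbitrary,

$$
\limsup_n\mathbb E\|Y-\widehat m\|_N^2\le\mathbb E\|Y-m(X)\|^2. \tag{A4}
$$

*Step 3: prediction error.* Draw the candidates for all potential nodes in advance, and condition on them. Consider all trees of depth at most $K_n$ that use these candidates and arbitrary thresholds. Let $\mathcal F$ be the class of functions that are constant on the leaves of such a tree and have norm at most $D$. This class contains $\widehat m$ and does not depend on the sample. The trees induce at most $M=\{q_n(N+1)+1\}^{2^{K_n}}$ partitions of the sample.

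Let $\xi_i$ be independent random signs. For one partition, the supremum over leaf values of $|N^{-1}\sum_i\xi_i\|Y_i-f(X_i)\|^2|$ is at most

$$
\frac1N\Bigl[\Bigl|\sum_i\xi_i\|Y_i\|^2\Bigr|
+\sum_t\Bigl\{2D\Bigl\|\sum_{i\in t}\xi_iY_i\Bigr\|+D^2\Bigl|\sum_{i\in t}\xi_i\Bigr|\Bigr\}\Bigr].
$$

Its mean over the signs is at most $4D^2(2^{K_n}/N)^{1/2}$, by the Cauchy–Schwarz inequality. Changing one sign alters it by at most $8D^2/N$. Symmetrization, the bounded-differences inequality and the sub-Gaussian maximal inequality give

$$
\mathbb E\sup_{f\in\mathcal F}\bigl|\|Y-f\|_N^2-\mathbb E\|Y-f(X)\|^2\bigr|
\le8D^2\bigl\{(2^{K_n}/N)^{1/2}+(2\log M/N)^{1/2}\bigr\}.
$$

The right side tends to zero by Assumption A3.

For a new observation $(X,Y)$, the prediction $\widehat m(X)$ depends on $X$ only through $Z$. Hence

$$
\mathbb E\|\widehat m(X)-m(X)\|^2=\mathbb E\|Y-\widehat m(X)\|^2-\mathbb E\|Y-m(X)\|^2.
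$$

This tends to zero by (A4) and the uniform bound.

*Step 4: aggregation.* The function $\bar m(x)=\sum_i\bar\alpha_i(x)Y_i$ is an average of $B_n$ copies of $\widehat m(x)$, each with the law considered above. Jensen's inequality gives $\mathbb E\|\bar m(X)-m(X)\|^2\to0$.

The prediction $\widehat f_n(x)$ is a nearest point of $\mathcal M_Y$ to $\bar m(x)$. For almost every $x$, the point $f^\circ(x)$ is the unique nearest point to $m(x)$. Every subsequence has a further subsequence along which $\bar m(X)\to m(X)$ almost surely. Along it, compactness and uniqueness give $\widehat f_n(X)\to f^\circ(X)$ almost surely. Bounded convergence completes the proof. ∎
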